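# Convergence of Sequential Convex Programming with Nonlinear Dynamics Correction: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Sequential convex programming with nonlinear dynamics correction (SCPn) tightens its constraints to keep the iterates feasible and shrinks a trust region to make them converge. Its main theorem, stated by Foust, Chung, and Hadaegh in 2019, asserts convergence to a Karush–Kuhn–Tucker (KKT) point when the subproblem solutions are unique. That assertion is false, so it cannot be proved at full strength. This paper gives short proofs of what can be saved, assuming continuously differentiable dynamics, a convex cost, convex constraints that are Lipschitz in the state, a compact feasible set, and a feasible start. The original method converges, and its limit satisfies a multiplier inequality with two error terms. Retuning the trust region and the tightening removes both terms. Every cluster point that satisfies a constraint qualification is then a KKT point. The whole sequence converges if all cluster points are qualified and one is an isolated KKT point. Examples show that neither added hypothesis can be deleted.**

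## Nomenclature

| Symbol | Meaning |
|---|---|
| $d$ | Step in the control sequence |
| $D_j$ | Jacobian with respect to the control $u_j$ |
| $G_i$ | Constraint $g_i$ evaluated along the linearized dynamics |
| $\ell_i$ | Lipschitz constant of $g_i$ in the state |
| $L_{ij}^{(w)}$ | Tightening coefficient at iteration $w$ |
| $r_w$ | Trust region radius at iteration $w$ |
| $X_k(u)$ | State at time $k$ produced by the control sequence $u$ |
| $\Delta_w$ | Cost decrease at iteration $w$ |
| $\lvert\cdot\rvert$ | Euclidean norm, or the induced matrix norm |
| $\lVert u\rVert$ | $\max_k\lvert u_k\rvert$ |

## I. Introduction

An onboard trajectory optimizer may be interrupted at any iteration, so it is valuable for every iterate to be feasible. The SCPn method of Foust, Chung, and Hadaegh [1] achieves this by integrating the nonlinear dynamics after each convex subproblem and by tightening the constraints enough to absorb the linearization error. Theorem 3 of [1] further asserts convergence to a KKT point. All references here are to that conference paper. The later journal version [2] was not examined.

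SCPn is related to the inner approximation method of Marks and Wright [3], which Virgili-Llop and Romano [4] developed for trajectory optimization. The brief arguments in [1, 4] take for granted that the iterates approach a fixed point. Razaviyayn [5] obtains KKT cluster points under a Slater condition by testing the subproblems against a fixed strictly feasible point. Bolte and Pauwels [6] obtain convergence of the whole sequence for strongly convex subproblems and semi-algebraic data, under qualification conditions. These results use models that are tangent to the constraints, which the tightened constraints of SCPn are not.

Shrinking trust regions have also been studied. Leyffer [7] refuted a convergence theorem for an interior-point method by showing that its trust region collapses too early. Lyu [8] notes that summable radii force convergence without ensuring stationarity. He proves stationarity for block coordinate descent over fixed convex sets when the radii are square-summable but not summable, through a sequence of propositions that treats active and inactive trust regions separately.

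This paper shows that Theorem 3 of [1] is false and proves a replacement under the standing assumptions of Section II. Existence and convergence hold for the unchanged method. The general KKT conclusion is recovered after retuning the parameters and assuming a constraint qualification. Convergence of the whole retuned sequence also uses an isolation hypothesis.

The central proof takes two paragraphs. It needs no uniqueness, continuity of a solution map, subproblem multipliers, strong convexity, or Lipschitz Jacobians, and it never asks whether the trust region is active. Its ingredients are known. The test point is that of [5], and bounding distance traveled by cost decrease is standard for descent methods [9]. The rule for shrinking the radius comes from direct search [10], and the isolation argument is Ostrowski's [11]. The contribution is their combination into one inequality that covers both the original and the retuned method, together with the counterexamples.

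Section II states the problem and Section III describes SCPn. Section IV contains the convergence and optimality proofs, Section V the counterexamples, and Section VI the conclusions.

## II. Problem Statement

### A. Discrete-Time Nonlinear Optimal Control Problem

Fix the initial state $x_0$ and write $u=(u_0,\dots,u_{T-1})$.

**Problem 1 (Non-Convex Program).**

$$\text{minimize}\quad J(u)\quad\text{subject to}\tag{1}$$

$$x_{k+1}-f_k(x_k,u_k)=0,\qquad k=0,\dots,T-1\tag{2}$$

$$g_i(x_{k_i},u_{k_i})\le 0,\qquad i=1,\dots,p\tag{3}$$

Each constraint has its own time $k_i\in\{0,\dots,T\}$, and terminal constraints have no control argument. The following **standing assumptions** hold throughout:

1. Each $f_k$ is continuously differentiable.
2. $J$ and the $g_i$ are real-valued and convex, and $g_i$ is $\ell_i$-Lipschitz in the state.
3. The feasible set is compact, and a feasible control $u^{(0)}$ is given.

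Problem 2 of [1] is the case $J(u)=\sum_k\mathcal F_u(u_k)v_k$, and the proofs there use these same properties. Here $J$ and the $g_i$ may be nonsmooth, and the dimension of $u_k$ may depend on $k$.

### B. Optimality Conditions

Put $z=(x_1,\dots,x_T,u)$, write (2) as $h(z)=0$, and regard $J$ and the $g_i$ as functions of $z$. A feasible $z$ is a *KKT point* if there are multipliers $\lambda_i\ge0$ and $\mu$ with

$$0\in\partial J(z)+\sum_{i=1}^p\lambda_i\,\partial g_i(z)+h'(z)^{\mathsf T}\mu,\qquad \lambda_i g_i(z)=0\quad\forall i.\tag{4}$$

A feasible point is determined by its control, so the two are identified below.

The proofs use two textbook facts about real-valued convex functions on a Euclidean space.

**(F1)** [12, Theorem 21.1] If finitely many such functions are never all negative at the same point, then some combination of them with nonnegative coefficients, not all zero, is nonnegative everywhere.

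**(F2)** [12, Theorems 23.8 and 27.4] If $z$ minimizes a finite sum of such functions over $z+V$, where $V$ is a subspace, then they have subgradients at $z$ whose sum is orthogonal to $V$.

## III. Sequential Convex Programming with Nonlinear Dynamics Correction

### A. Convex Subproblem

Integrating (2) gives continuously differentiable maps $x_k=X_k(u)$, where $X_k$ depends only on $u_0,\dots,u_{k-1}$. Linearize (2) about the trajectory of $u$ and apply the control $u+d$. By the chain rule, the resulting states are $X_k(u)+X_k'(u)d$. Define

$$G_i(u,d)=g_i\big(X_{k_i}(u)+X_{k_i}'(u)d,\;u_{k_i}+d_{k_i}\big).\tag{5}$$

This function is continuous in $(u,d)$ and convex in $d$. A control $u$ is feasible exactly when $G_i(u,0)\le0$ for all $i$.

**Problem 2 (Convex Program at Iteration $w$).**

$$\underset{d}{\text{minimize}}\quad J(u^{(w)}+d)\quad\text{subject to}\tag{6}$$

$$G_i(u^{(w)},d)+\sum_{j<k_i}L_{ij}^{(w)}|d_j|\le0,\qquad i=1,\dots,p\tag{7}$$

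$$\|d\|\le r_w\tag{8}$$

A *run* of SCPn picks any solution $d^{(w)}$ and sets $u^{(w+1)}=u^{(w)}+d^{(w)}$, for $w=0,1,\dots$. Constraint (7) is the form used in the proofs of [1], namely its Eq. (43).

If $u^{(w)}\to u^*$, then the integrated and the linearized states both converge to $X(u^*)$ by continuity. It therefore suffices to study the controls.

**Definition 1 (Qualified Point).** A feasible $u$ is *qualified* if some $d$ satisfies $G_i(u,d)<0$ for all $i$. For differentiable $g_i$, this is the Mangasarian–Fromovitz condition.

### B. Choice of Parameters

**Definition 2 (Admissible Parameters).** The parameters are *admissible* if, for all $w$, $i$, and $j<k_i$, we have $r_w>0$ and

$$L_{ij}^{(w)}\ge\ell_i\max_{\|d\|\le r_w}\big|D_jX_{k_i}(u^{(w)}+d)-D_jX_{k_i}(u^{(w)})\big|.\tag{9}$$

The parameters of [1] are

$$r_w=r_0\beta^w\quad(0<\beta<1),\qquad L_{ij}^{(w)}=2\ell_i\bar B\bar A^{\,k_i-j-1},\tag{10}$$

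where $\bar A$ and $\bar B$ bound the state and control Jacobians of the $f_k$ along the trajectories of all controls in the trust regions. These parameters are admissible, because the chain rule gives $|D_jX_k|\le\bar B\bar A^{\,k-j-1}$ there.

Theorem 3 of [1] makes three claims about (10), given a feasible start:

- (a) A run exists.
- (b) If each subproblem solution is unique, the run converges.
- (c) In that case its limit is a KKT point.

Claims (a) and (b) are proved next. Claim (c) is refuted in Section V.

## IV. Convergence and Optimality

**Proposition 1 (Feasibility, Decreasing Cost, and Convergence).** *With admissible parameters, a run exists, and every run is feasible with nonincreasing cost. If $\sum_w r_w<\infty$, every run converges. Under (10), its limit $u^*$ satisfies $\|u^{(w)}-u^*\|\le r_0\beta^w/(1-\beta)$.*

*Proof.* Let $u=u^{(w)}$ be feasible. The feasible set of Problem 2 is compact and contains $0$. Hence a solution $d$ exists, and $J(u+d)\le J(u)$. For each $k$,

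$$X_k(u+d)-X_k(u)-X_k'(u)d=\sum_{j<k}\int_0^1\big[D_jX_k(u+\tau d)-D_jX_k(u)\big]d_j\,\mathrm d\tau .$$

The Lipschitz property of $g_i$, together with (9) and (7), gives

$$G_i(u+d,0)\le G_i(u,d)+\sum_{j<k_i}L_{ij}^{(w)}|d_j|\le0 .$$

Thus $u^{(w+1)}$ is feasible, and induction applies. The convergence statements follow by summing $\|u^{(w+1)}-u^{(w)}\|\le r_w$. ∎

This proves (a) and (b) without uniqueness. To describe the cluster points of a run, set

$$\Delta_w=J(u^{(w)})-J(u^{(w+1)}),\qquad \sigma=\liminf_{w\to\infty}\frac{\Delta_w}{r_w},\qquad \bar L_{ij}=\limsup_{w\to\infty}L_{ij}^{(w)} .\tag{11}$$

Since $J$ is bounded and Lipschitz on the compact feasible set, $\sum_w\Delta_w<\infty$ and $0\le\sigma<\infty$.

**Theorem 1 (Multiplier Inequality at Cluster Points).** *Suppose that the parameters are admissible, $r_w\to0$, and every $\bar L_{ij}$ is finite, as is the case under (10). For each cluster point $u^*$ of a run there are $\lambda_0,\dots,\lambda_p\ge0$, not all zero, such that for every $d$,*

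$$\lambda_0\Big[J(u^*+d)-J(u^*)+\sigma\|d\|\Big]+\sum_{i=1}^p\lambda_i\Big[G_i(u^*,d)+\sum_{j<k_i}\bar L_{ij}|d_j|\Big]\ge0 .\tag{12}$$

*Proof.* The brackets are convex in $d$, so by (F1) it suffices to show that no $d$ makes all of them negative. Suppose that some $d$ does. Then $d\ne0$. By continuity and the hypotheses on the parameters, there are $\gamma>\sigma$, $\varepsilon>0$, and $W$ such that, whenever $w\ge W$ and $\|u^{(w)}-u^*\|<\varepsilon$,

$$d\text{ satisfies (7)},\qquad J(u^{(w)}+d)\le J(u^{(w)})-\gamma\|d\|,\qquad r_w\le\|d\| .$$

The zero step also satisfies (7). By convexity, the step $r_wd/\|d\|$ is therefore feasible for Problem 2 and lowers the cost by at least $\gamma r_w$. For these $w$,

$$\Delta_w\ge\gamma r_w\ge\gamma\|u^{(w+1)}-u^{(w)}\| .\tag{13}$$

Now put

$$E_w=\|u^{(w)}-u^*\|+\frac{J(u^{(w)})-J(u^*)}{\gamma}.$$

The costs are nonincreasing and $u^*$ is a cluster point, so $J(u^{(w)})\downarrow J(u^*)$. Hence $E_w\ge\|u^{(w)}-u^*\|$ for all $w$, and $E_w<\varepsilon$ for some $w\ge W$. At any such index (13) holds, and the triangle inequality gives $E_{w+1}\le E_w<\varepsilon$. By induction, (13) holds at every later index. Thus $\sigma\ge\gamma$, a contradiction. ∎

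The terms in $\sigma$ and $\bar L_{ij}$ record the effects of the trust region and of the tightening. At a qualified point where they vanish, (12) is the KKT condition.

**Corollary 1 (KKT Criterion).** *In Theorem 1, suppose that $u^*$ is qualified, $\sigma=0$, and $\bar L_{ij}=0$ whenever constraint $i$ is active at $u^*$. Then $u^*$ is a KKT point.*

*Proof.* The point $u^*$ is feasible, so taking $d=0$ in (12) gives $\lambda_iG_i(u^*,0)=0$ for every $i\ge1$. Inactive constraints thus have zero multipliers, and all error terms drop out of (12). If $\lambda_0=0$, the step in Definition 1 would violate (12). We may therefore scale so that $\lambda_0=1$.

Let $z^*=(X(u^*),u^*)$. The kernel of $h'(z^*)$ consists of the vectors $(X'(u^*)d,d)$. Hence (12) says that $z^*$ minimizes $J+\sum_i\lambda_ig_i$ over $z^*+\ker h'(z^*)$. The orthogonal complement of this kernel is the range of $h'(z^*)^{\mathsf T}$, so (F2) gives (4). ∎

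For the original parameters (10), the limit is therefore a KKT point if it is qualified, $\sigma=0$, and every active constraint has $\ell_i=0$.

A change of parameters makes both error terms vanish automatically. Fix $r_0>0$ and a function $\omega$ on $(0,r_0]$, with $\omega(r)\to0$ as $r\to0$, such that

$$|D_jX_k(u+d)-D_jX_k(u)|\le\omega(r)\quad\text{for all }j<k,\ \text{feasible }u,\ \|d\|\le r .\tag{14}$$

Such a function exists by uniform continuity on compact sets. If the $f_k$ have locally Lipschitz Jacobians, one can take $\omega(r)=Mr$ for a constant $M$. The retuned method requires knowledge of $\omega$ in place of $\bar A$ and $\bar B$.

---

**Method 1** Retuned SCPn, with $0<\beta<1$

For $w=0,1,2,\dots$:

1. Choose admissible coefficients $L_{ij}^{(w)}\le\ell_i\omega(r_w)$. Equality is always admissible.
2. Take any solution $d^{(w)}$ of Problem 2, set $u^{(w+1)}:=u^{(w)}+d^{(w)}$, and integrate (2).
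3. If $\Delta_w\le r_w^2$, set $r_{w+1}:=\beta r_w$. Otherwise set $r_{w+1}:=r_w$.

---

**Theorem 2 (Convergence of Retuned SCPn to a KKT Point).** *Method 1 produces feasible iterates with nonincreasing cost, and every qualified cluster point is a KKT point of Problem 1. If all cluster points are qualified and one of them is isolated among the KKT points, the whole sequence converges to it.*

*Proof.* Proposition 1 gives existence, feasibility, and monotonicity. If the radius were eventually equal to a constant $r$, then $\Delta_w>r^2$ for all large $w$, contradicting $\sum_w\Delta_w<\infty$. The radius therefore shrinks infinitely often. It follows that $r_w\to0$, that every $\bar L_{ij}=0$, and that $\Delta_w/r_w\le r_w$ infinitely often. Hence $\sigma=0$, and Corollary 1 applies at every qualified cluster point.

For the last assertion, let $u^*$ be the isolated point. All cluster points are KKT points, so for some $\varepsilon>0$ no other cluster point lies within distance $2\varepsilon$ of $u^*$. The compact shell $\varepsilon\le\|u-u^*\|\le2\varepsilon$ is then visited only finitely often, and the steps are eventually too short to cross it. The sequence thus eventually stays within $\varepsilon$ of $u^*$, where it has no other cluster point. ∎

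The same conclusions hold if step 3 is replaced by preassigned radii $r_w\in(0,r_0]$ with $r_w\to0$ and $\sum_wr_w=\infty$. In that case $\sum_w\Delta_w<\infty$ again forces $\sigma=0$.

## V. Counterexamples

Examples 1–3 are convex instances of the problem in [1], with $T=1$, $x_0=0$, linear dynamics, and unique subproblem solutions. Each refutes claim (c) for a different reason. Example 4 concerns the isolation hypothesis of Theorem 2.

**Example 1 (Summable Radii).** Given any $r_0$ and $\beta$ in (10), let $R=r_0/(1-\beta)$. Take

$$x_1=x_0+u,\qquad J(u)=(u-2R)^2,\qquad -3R\le u\le3R,\qquad u^{(0)}=0 .$$

Every feasible point is qualified. The constraints do not involve the state, so there is no tightening. The unique step is $d^{(w)}=r_w$, and $u^{(w)}=R(1-\beta^w)\to R$. No inequality is active at $R$ and $J'(R)=-2R\ne0$, so the limit is not a KKT point.

Here $\sigma=2R$, which is the smallest constant for which (12) holds. The proof in [1] loses this term by omitting the trust region from the optimality conditions of the subproblem.

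**Example 2 (Constant Tightening).** Enlarging the trust region does not rescue claim (c). With $u=(a,b)\in\mathbb R^2$, take

$$x_1=x_0+b,\qquad J(u)=-8a-11b,\qquad x_1\le3,\qquad |u|^2\le36,\qquad u^{(0)}=0 .$$

Every feasible point is qualified, and (10) gives the coefficient $2$ for the state constraint. In terms of the slack $\eta=3-b$, its tightened form is $d_b+2|d|\le\eta$. By the Cauchy–Schwarz inequality,

$$8d_a+11d_b=5d_b+2(4d_a+3d_b)\le5\,(d_b+2|d|)\le5\eta,$$

with equality throughout only at $d=(\eta/13)(4,3)$. This is the unique step whenever the other constraints allow it, and repeating it gives

$$u^{(w)}=\big(1-(10/13)^w\big)(4,3),\qquad |d^{(w)}|=\tfrac{15}{13}(10/13)^w .$$

The control bound is never active. Neither is the trust region if $r_0\ge2$ and $\beta\ge10/13$. At the limit $(4,3)$, neither the dynamics nor the active constraint involves $a$, while $\partial J/\partial a=-8$. The limit is not a KKT point.

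If the method starts at $(4,3)$, then $d_b+2|d|\le0$ forces $d=0$, so it fails for every choice of radii. The proof in [1] discards the tightening because its value tends to zero, but its subgradients need not do so.

**Example 3 (No Multipliers).** Take $x_1=x_0+u$, $J(u)=u$, and the constraint $u^2\le0$. The only feasible point is $u=0$, where (4) reduces to $1+\lambda\cdot0=0$. No KKT point exists, so no algorithm can have the guarantee (c) under the standing assumptions alone.

**Example 4 (Non-Isolated KKT Points).** This example adapts the classical spiral counterexample for gradient descent; see [9]. It gives a run of Method 1 that does not converge, although every feasible point is qualified and every subproblem solution is unique.

*The instance.* For $v\in\mathbb R^2$ with $|v|>1$, let $\theta$ be the polar angle and let $s=1/(|v|-1)$. Define

$$\phi(v)=c\,\exp\big(-s+2\sin(s-\theta)\big)\quad(|v|>1),\qquad \phi(v)=0\quad(|v|\le1).$$

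Each derivative is bounded by $e^{-s}$ times a polynomial in $s$, so $\phi$ is smooth with bounded gradient. Choose $c>0$ so that $|\nabla\phi|\le\beta/16$. Since $(\partial_s+\partial_\theta)\log\phi=-1$, the gradient is nonzero for $|v|>1$.

Take $T=2$, $u_0=v$, $u_1=t\in\mathbb R$, and

$$x_1=\phi(v),\qquad x_2=x_1,\qquad J=t,\qquad x_1-t\le0,\qquad t-ce^{-3}\le0,$$

with $\ell_1=1$ and $\ell_2=0$. Feasibility forces $|v|\le2$ and $0\le t\le ce^{-3}$, so the feasible set is compact. Every feasible point is qualified, because either $\nabla\phi(v)\ne0$ or $\phi(v)=0$. At a KKT point, $\lambda_1=1+\lambda_2$ and $\lambda_1\nabla\phi(v)=0$, so $|v|\le1$. Start at a point with $|v|=6/5$ and $t=\phi(v)$, which is feasible.

*The steps.* Let $\omega$ be twice the least function satisfying (14), so that $0<\omega\le\beta/4$. Method 1 allows any coefficient $L\in[\omega(r_w)/2,\omega(r_w)]$ for the first constraint. Choose one with $L\ne|\nabla\phi(v^{(w)})|$. With $\eta_w=t^{(w)}-\phi(v^{(w)})$, the tightened constraint reads

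$$d_1\ge q(d_0):=-\eta_w+\nabla\phi(v^{(w)})\cdot d_0+L|d_0| .$$

Suppose that $\eta_w\le r_w/2$, as is true for $w=0$. The minimum of $q$ over $|d_0|\le r_w$ then lies in $(-r_w,0]$, so it is the optimal $d_1$. The minimizer is unique:

- If $|\nabla\phi(v^{(w)})|<L$, then $d_0=0$.
- If $|\nabla\phi(v^{(w)})|>L$, then $d_0$ has length $r_w$ and points along $-\nabla\phi(v^{(w)})$.

By (9), $\eta_{w+1}\le2Lr_w\le\beta r_w/2\le r_{w+1}/2$, so this description holds for all $w$. When $d_0\ne0$, (9) also gives

$$\nabla\phi(v^{(w)}+\tau d_0)\cdot d_0\le\big(L-|\nabla\phi(v^{(w)})|\big)|d_0|<0,\qquad 0\le\tau\le1 .$$

Thus $\phi$ is nonincreasing along the polygonal path through the points $v^{(w)}$.

*Failure of convergence.* Suppose that the run converges. By Theorem 2 its limit is a KKT point, so the path, completed by its limit, reaches the unit circle. As it approaches its first contact, $s\to\infty$ and a continuous branch of $\theta$ tends to a finite limit. Hence $\psi=s-\theta\to\infty$, while

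$$\log(\phi/c)=-\theta-\psi+2\sin\psi .$$

Between the first times at which $\psi=2\pi n-\pi/2$ and $\psi=2\pi n+\pi/2$, this quantity changes by $4-\pi+o(1)$ as $n\to\infty$. The change is positive for large $n$, which contradicts monotonicity. Uniqueness of the subproblem solutions therefore cannot replace isolation in Theorem 2.

## VI. Conclusion

The KKT claim in Theorem 3 of [1] is false. Under the standing assumptions, the original SCPn method is feasible, has nonincreasing cost, and converges, but either its trust region or its tightening can stop it short of a KKT point. Inequality (12) accounts for both effects.

Both effects disappear when the radius shrinks only after a small cost decrease and the tightening coefficients vanish with the radius. Qualified cluster points are then KKT points, and the whole sequence converges if all cluster points are qualified and one is an isolated KKT point. Convergence rates and numerical performance of the retuned method are not addressed here.
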